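# Relay Broadcast Channel with Confidential Messages: New Bounds and a Half-Bit Approximation for the Degraded Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relay broadcast channel with confidential messages (RBC-CM) of Dai, Yu and Ma. Their general outer bound can fail when the relay's observation is correlated with the noise at a receiver, since that noise can serve as a secret key. We prove an outer bound valid for every discrete memoryless RBC-CM, and an inner bound containing both of their inner bounds. For physically degraded channels, we determine the capacity-equivocation region when there is no direct link. Without a common message, we also determine it for degraded channels whose relay observes the transmitter's input noiselessly, and for degraded modulo-additive channels. For their degraded Gaussian example, we determine the whole capacity-equivocation region to within half a bit per coordinate, for all powers and noise variances. Closed-form bounds on its secrecy capacity coincide on an explicit hypersurface of parameters.

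**Index Terms:** Capacity-equivocation region, entropy power inequality, relay broadcast channel, secret key.

## I. Introduction

Wyner [1] introduced the wiretap channel, and Csiszár and Körner [2] extended it to a general broadcast channel carrying a common and a confidential message. Liu et al. [3] and Xu, Cao and Chen [4] obtained bounds for two confidential messages.

For a trusted relay, Lai and El Gamal [5] adapted the decode-and-forward (DF) and compress-and-forward strategies of Cover and El Gamal [6], and introduced noise forwarding (NF). Tang et al. [7] improved NF. Xu, Ding, Dai and Leung [8] combined it with noisy network coding, and Iyer [9] gave a related scheme with sliding-window decoding. Exact results exist for some channels with orthogonal components [10]. Helal, Bloch and Nosratinia [11] gave achievable secrecy rates when one encoder sees the past inputs of the other.

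For the wiretap channel with feedback, Ahlswede and Cai [12] showed that channel noise can be turned into a key. Bassi, Piantanida and Shamai [13] extended this idea to generalized feedback. Watanabe and Oohama [14] found the trade-off between key rate and communication rate for Gaussian sources.

Dai, Yu and Ma [15] introduced the RBC-CM and gave an outer bound, a DF inner bound and a generalized NF (GNF) inner bound. Their relay never decodes a confidential layer; Iyer [16] later considered a relay that does. The paper [15] leaves open the secrecy capacity of the degraded channel, and asks for the large gap in its Gaussian example to be closed.

This paper obtains the following results.

- For the general discrete model, we give a counterexample to the outer bound of [15], a new outer bound (Theorem 1), and a larger inner bound (Theorem 2).
- For three classes of physically degraded channels, we find the capacity-equivocation region (Theorem 4). For two of these classes, the result assumes that there is no common message.
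- For the degraded Gaussian channel of [15], we find the region to within half a bit per coordinate (Theorem 5). We also bound its secrecy capacity in closed form, and determine it when one relation among the parameters holds (Theorem 6).

The exact region of an arbitrary degraded channel remains open.

Logarithms are binary. We write $X^i=(X_1,\dots,X_i)$, $[x]^+=\max\{x,0\}$ and $g(x)=\frac12\log x$. The relay's symbols at time $i$ are $X_{1,i}$ and $Y_{1,i}$. Standard tools are used as stated in [17].

Section II gives the general bounds, Section III treats degraded channels, and Section IV concludes. The proofs are in the appendices.

## II. Problem formulation and the main results

The channel $p(y,y_1,z|x,x_1)$ is memoryless with finite alphabets. The transmitter sends $X$. The relay sends $X_1$ and observes $Y_1$. Receivers 1 and 2 observe $Y$ and $Z$.

**Definition 1 (Encoders).** The messages $W_0,W_1,W_2$ are independent and uniform. The transmitter maps them stochastically to $X^n$. The relay sends $X_{1,i}=\varphi_i(K,Y_1^{i-1})$, where $K$ is its private randomness.

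**Definition 2 (Decoders).** Receiver 1 estimates $(W_0,W_1)$ from $Y^n$. Receiver 2 estimates $(W_0,W_2)$ from $Z^n$.

A nonnegative quintuple $(R_0,R_1,R_2,R_{e1},R_{e2})$ is achievable if some sequence of codes has limiting rates $R_0,R_1,R_2$, vanishing error probabilities, and
$$\liminf \tfrac1nH(W_1|Z^n)\ge R_{e1},\qquad \liminf \tfrac1nH(W_2|Y^n)\ge R_{e2}.$$
These quintuples form the closed convex capacity-equivocation region $\mathcal R$.

**Theorem 1 (Outer bound).** For every quintuple in $\mathcal R$, there are a number $R_s\ge R_1$ and a distribution
$$p(t,x,x_1)\,p(y,y_1,z|x,x_1)\,p(v|t,x,x_1,y_1),$$
with $|\mathcal T|\le|\mathcal X||\mathcal X_1|+5$ and $|\mathcal V|\le|\mathcal Y_1|+2$, such that
$$
\begin{aligned}
R_0+R_2&\le I(T;Z),\\
R_0+R_2+R_s&\le I(X;Y_1,Y,Z|X_1),\\
R_s&\le I(X;Y_1,Y,Z|T,X_1),\\
R_s&\le I(X,X_1,V;Y,Z|T)-I(V;Y_1|T,X,X_1),\\
R_{e1}&\le\min\{R_1,\ R_s-I(X;Z|T),\ I(X,X_1,V;Y|T,Z)\}.
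\end{aligned}\tag{2.1}
$$
The same holds, possibly for another distribution, with the two receivers exchanged.

*Proof.* See Appendix A. Informally, $R_s$ is the rate of $W_1$ together with the transmitter's dummy randomness, and $V$ describes the relay's observation. The fourth line charges for this description, and the last term credits the key obtained from it. ∎

**Remark 1.** The dependence of $V$ on $Y_1$ is necessary. Let the inputs be bits, let $S_1,S_2$ be independent uniform noise bits, and put
$$Y_1=(X,S_1,S_2),\qquad Y=(X_1,S_1),\qquad Z=(X_1,S_2).$$
The relay can forward a common bit as $X_{i-1}$, and a bit for receiver $j$ as $X_{i-1}\oplus S_{j,i-1}$. All rates with $R_0+R_1+R_2\le1$ are therefore achievable with perfect secrecy.

The outer bounds [15, Theorem 1] and [5, Theorem 1] require their auxiliaries to be conditionally independent of the outputs given $(X,X_1)$. Here $Y$ and $Z$ then carry the same information about the auxiliaries, so both bounds give zero equivocation. Both are thus false in the generality stated.

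The cause is that the auxiliaries contain future outputs, which depend on the current noise through the relay. The equivocation inequalities of [5], [15] are unaffected when $Y_1$ and $(Y,Z)$ are conditionally independent given the inputs.

We turn to the inner bound. The relay decodes three layers of the transmitted signal and then quantizes its observation given those layers, in the manner of [6, Theorem 7]. As in [8], the quantization codebook may be oversized, so that its index also acts as dummy randomness.

Let $L_j=(A_j,B_j)$ for $j=0,1,2$, let $L_3=(X_1,\hat Y)$, and let $\Lambda=(L_0,L_1,L_2,X_1)$. In layer $j$, the variable $A_j$ carries new information and $B_j$ carries what the relay already knows. Consider a distribution on finite alphabets of the form
$$
\begin{aligned}
&p(b_0)p(a_0|b_0)\prod_{j=1}^2p(b_j|b_0)p(a_j|a_0,b_0,b_j)\\
&\quad\times p(x_1|b_0,b_1,b_2)\,p(u,v_1,v_2,x|l_0,l_1,l_2)\,p(y,y_1,z|x,x_1)\,p(\hat y|\lambda,y_1).
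\end{aligned}\tag{2.2}
$$
With $\Theta=(B_0,B_1,B_2,X_1)$, let $r_0,\dots,r_3\ge0$ satisfy
$$
\begin{gathered}
r_1\le I(A_1;Y_1|\Theta,A_0,A_2),\qquad r_2\le I(A_2;Y_1|\Theta,A_0,A_1),\\
r_1+r_2\le I(A_1,A_2;Y_1|\Theta,A_0),\qquad r_0+r_1+r_2\le I(A_0,A_1,A_2;Y_1|\Theta),\\
r_3\ge I(\hat Y;Y_1|\Lambda).
\end{gathered}\tag{2.3}
$$
Let $\mathcal F=\{\emptyset,\{0\},\{0,1\},\{0,2\},\{0,1,2\},\{0,1,2,3\}\}$, and write $r(F)=\sum_{j\in F}r_j$ and $L_F=(L_j)_{j\in F}$. Introduce formal symbols $M_0,M_1,M_2$. For $J\in\mathcal F$ with $3\notin J$, and $O\subseteq\{U,V_1,V_2,Y,Z\}$, define
$$\hat H(M_J,O)=\min_{F\in\mathcal F,\ F\supseteq J}\{r(F)+H(O|L_F)\}.\tag{2.4}$$
Define $\hat I$ from $\hat H$ by the usual formulas for mutual information. Put
$$\mathbf U=(M_0,U),\qquad \mathbf V_j=(M_0,M_j,U,V_j),\qquad \mu=\min\{\hat I(\mathbf U;Y),\hat I(\mathbf U;Z)\}.$$

**Theorem 2 (Inner bound).** Assume (2.2) and (2.3). Suppose that, for each $j\in\{1,2\}$, either $R_{ej}>0$, or $r_j=0$ and $V_j$ is constant. Then a nonnegative quintuple belongs to $\mathcal R$ if $R_{e1}\le R_1$, $R_{e2}\le R_2$, and
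$$
\begin{aligned}
R_0&\le\mu,\\
R_0+R_1&\le\mu+\hat I(\mathbf V_1;Y|\mathbf U),\\
R_0+R_2&\le\mu+\hat I(\mathbf V_2;Z|\mathbf U),\\
R_0+R_1+R_2&\le\mu+\hat I(\mathbf V_1;Y|\mathbf U)+\hat I(\mathbf V_2;Z|\mathbf U)-\hat I(\mathbf V_1;\mathbf V_2|\mathbf U),\\
R_{e1}&\le\hat I(\mathbf V_1;Y|\mathbf U)-\hat I(\mathbf V_1;Z,\mathbf V_2|\mathbf U),\\
R_{e2}&\le\hat I(\mathbf V_2;Z|\mathbf U)-\hat I(\mathbf V_2;Y,\mathbf V_1|\mathbf U).
\end{aligned}\tag{2.5}
$$

*Proof.* See Appendix B. An inner code turns the network into a broadcast channel whose entropy rates are (2.4). The code of [4] is then used over that channel. ∎

**Remark 2.** Theorem 2 contains the following bounds. Recall that [15] takes all rates to be positive.

- *The DF bound [15, Theorem 2].* Take $B_0=X_1$, and let $A_0$ be the variable called $U$ there. Let $U,L_1,L_2,\hat Y$ be constant and $r_1=r_2=r_3=0$. Put
$$r_0=\min\{I(A_0;Y_1|X_1),\,I(A_0,X_1;Y),\,I(A_0,X_1;Z)\}.$$
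Then $\mu=r_0$, and conditioning on $\mathbf U$ becomes ordinary conditioning on $(A_0,X_1)$.

- *The GNF bound [15, Theorem 3].* Suppose $I(X_1;Y)>I(X_1;Z|U,V_2)$. Let $L_0,L_1,L_2,\hat Y$ be constant and $r_0=r_1=r_2=0$. Put $r_3=\min\{I(X_1;Y),I(X_1;Z|U,V_1,V_2)\}$. Then $\hat H(O)=r_3+H(O|X_1)$ if $Y\in O$ or $O=\{U,V_1,V_2,Z\}$. For the other sets occurring in (2.5), $\hat H(O)=H(O)$. Substitution gives the region $\mathcal L^1$ of [15], and $\mathcal L^2$ is symmetric.

- *The rate of [8, Theorem 1].* Let $L_0,L_1,L_2,U,V_2$ be constant, $r_0=r_1=r_2=0$ and $V_1=X$. For $O\in\{Y,Z\}$,
$$\hat I(X;O)=\max\big\{I(X;O),\ \min\{I(X;\hat Y,O|X_1),\ I(X,X_1;O)+I(\hat Y;X,O|X_1)-r_3\}\big\}.$$
The difference of these two quantities is the rate of [8].

Section III-D shows that the improvement can be strict.

## III. Degraded channels with one common and one confidential message

In this section $W_2$ is absent, $R_e=R_{e1}$, and the channel is physically degraded:
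$$p(y,y_1,z|x,x_1)=p(y_1|x,x_1)\,p(y|x_1,y_1)\,p(z|y).\tag{3.1}$$
The secrecy capacity $C_s$ is the largest $R$ for which $(R_0,R_1,R_e)=(0,R,R)$ is achievable.

### A. The discrete memoryless case

Under (3.1), the outputs $(Y_1,Y,Z)$ in the second and third lines of (2.1) reduce to $Y_1$. The outputs $(Y,Z)$ in the fourth line reduce to $Y$. The following inner bound has nearly the same form.

**Theorem 3 (Inner bound).** Assume (3.1). Let $Q$ be a function of $T$, and let $\Lambda=(T,B,X,X_1)$ have distribution
$$p(t)\,p(b|q)\,p(x|t,b)\,p(x_1|q,b).$$
Draw $V$ according to $p(v|\lambda,y_1)$. A nonnegative triple is achievable if, for some $R_s\ge R_1$,
$$
\begin{aligned}
R_0&\le I(T;Z),\\
R_0+R_s&\le I(X;Y_1|Q,B,X_1),\\
R_s&\le I(X;Y_1|T,B,X_1),\\
R_s&\le I(\Lambda,V;Y|T)-I(V;Y_1|\Lambda),\\
R_e&\le\min\{R_1,\ [R_s-I(B,X;Z|T)]^+,\ I(\Lambda,V;Y|T,Z)\}.
\end{aligned}\tag{3.2}
$$

*Proof.* See Appendix C. ∎

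**Theorem 4 (Capacity results).**

(a) *No direct link.* Let $Y_1=(Y',S)$, with channel $p(y'|x)p(s,y|x_1)p(z|y)$, and let $C'=\max_{p(x)}I(X;Y')$. The capacity-equivocation region is the union over $p(t,x_1)p(v|t,x_1,s)$ of the nonnegative triples satisfying
$$
\begin{gathered}
R_0\le I(T;Z),\qquad R_0+R_1\le C',\\
R_1\le I(X_1,V;Y|T)-I(V;S|T,X_1),\qquad R_e\le\min\{R_1,\ I(X_1,V;Y|T,Z)\}.
\end{gathered}
$$

(b) *Noiseless observation of the input.* Let $Y_1=(X,S)$, with an arbitrary channel $p(s,y|x,x_1)p(z|y)$. For $R_0=0$, the region consists of the nonnegative pairs satisfying
$$
\begin{aligned}
R_1\le R_s&:=\min\{H(X|T,B),\ I(\Lambda,V;Y|T)-I(V;S|\Lambda)\},\\
R_e&\le\min\{R_1,\ [R_s-I(B,X;Z|T)]^+,\ I(\Lambda,V;Y|T,Z)\}
\end{aligned}
$$
for some $p(t,b)p(x|t,b)p(x_1|t,b)p(v|\lambda,s)$.

(c) *Modulo-additive noise.* On a finite abelian group $\mathbb G$, let
$$Y_1=X+Z_r,\qquad Y=X+X_1+Z_r+Z_1,\qquad Z=Y+Z',$$
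with independent noises of arbitrary distributions. For $R_0=0$, the region is the union over $p(v|z_r)$ of the nonnegative pairs satisfying
$$
\begin{aligned}
R_1&\le\log|\mathbb G|-H(Z_r+Z_1|V)-I(V;Z_r),\\
R_e&\le\min\{R_1,\ H(Z_r+Z_1+Z'|V)-H(Z_r+Z_1|V)\}.
\end{aligned}
$$

*Proof.* See Appendix C. ∎

**Remark 3.** With $R_0=0$ and an unlimited first hop, class (a) is a degraded wiretap channel with generalized feedback, for which the achievability is essentially that of [13]. The expression $H(X|B)-I(B,X;Z)$ in class (b) appears in the inner bound [11, Proposition 3]. The term $I(B,X;Z)$ also appears in the resolvability bounds of [11].

### B. The degraded Gaussian case

The Gaussian model of [15] is
$$Y_1=X+Z_r,\qquad Y=X+X_1+Z_r+Z_1,\qquad Z=X+X_1+Z_r+Z_2.\tag{3.3}$$
The noises are independent centered Gaussians with variances $N_r>0$ and $N_2>N_1>0$. The expected average powers of $X$ and $X_1$ are at most $P_1$ and $P_2$.

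The region depends only on $p(y_1,y|x,x_1)$ and $p(y_1,z|x,x_1)$. We may therefore take $Z$ to be $Y$ plus independent noise of variance $N_2-N_1$, so that (3.1) holds. Define
$$\sigma_Y=N_r+N_1,\qquad \sigma_Z=N_r+N_2,\qquad P=(\sqrt{P_1}+\sqrt{P_2})^2,$$
$$a(\theta,s)=g\Big(\frac{\theta+\sigma_Y}{N_r+sN_1}\Big),\qquad k(\theta,s)=a(\theta,s)-g\Big(\frac{\theta+\sigma_Z}{N_r+sN_2}\Big),\qquad \ell(\theta)=\Big[g\Big(\frac{\theta+\sigma_Z}{P_2+\sigma_Z}\Big)\Big]^+.$$

Let $\mathcal G_o$ be the set of nonnegative triples such that, for some $\theta\in[0,P]$, $s\ge1$ and $R_s\ge R_1$,
$$
\begin{gathered}
R_0\le g\Big(\frac{P+\sigma_Z}{\theta+\sigma_Z}\Big),\qquad R_0+R_s\le g\Big(1+\frac{P_1}{N_r}\Big),\qquad R_s\le a(\theta,s),\\
R_e\le\min\{R_1,\ R_s-\ell(\theta),\ k(\theta,s)\}.
\end{gathered}\tag{3.4}
$$
Let $\mathcal G_i$ be the set of nonnegative triples such that, for some $\alpha\in[0,P_1]$, $\beta\in[0,P_2]$, $s\ge1$ and $R_s\ge R_1$,
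$$
\begin{gathered}
R_0\le g\Big(\frac{P_1+P_2+\sigma_Z}{\alpha+\beta+\sigma_Z}\Big),\qquad R_0+R_s\le g\Big(1+\frac{P_1}{N_r}\Big),\\
R_s\le\min\Big\{g\Big(1+\frac\alpha{N_r}\Big),\ a(\alpha+\beta,s)\Big\},\\
R_e\le\min\Big\{R_1,\ \Big[R_s-g\Big(1+\frac{\alpha}{\beta+\sigma_Z}\Big)\Big]^+,\ k(\alpha+\beta,s)\Big\}.
\end{gathered}\tag{3.5}
$$

**Theorem 5 (Half-bit approximation).** The capacity-equivocation region of (3.3) contains $\mathcal G_i$ and is contained in $\mathcal G_o$. If $(R_0,R_1,R_e)\in\mathcal G_o$, then
$$\big([R_0-\tfrac12]^+,\ [R_1-\tfrac12]^+,\ [R_e-\tfrac12]^+\big)\in\mathcal G_i.$$

*Proof.* See Appendix D. ∎

Taking $R_e=R_1$ gives the secrecy capacity region to within half a bit as well. For $R_0=0$ the bounds can be optimized explicitly. Put
$$\kappa=\sigma_Y+\frac{P_2N_1}{N_2},\qquad \Phi(\theta)=g\Big(\frac{P_2+\sigma_Z}{\theta+\sigma_Z}\,\min\Big\{1+\frac{P_1}{N_r},\ \frac{\theta+\sigma_Y}{\kappa}\Big\}\Big).$$
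Let $\theta_0=\kappa(1+P_1/N_r)-\sigma_Y$, and let $\theta^*$ be the point of $[P_2,P]$ nearest to $\theta_0$.

**Theorem 6 (Secrecy capacity).** For the channel (3.3),
$$\Phi(P_1+P_2)\le C_s\le\Phi(\theta^*)\le\Phi(P_1+P_2)+g\Big(1+\frac{2\sqrt{P_1P_2}}{P_1+P_2+\sigma_Y}\Big).\tag{3.6}$$
If $P_1N_1N_2+P_2N_1(P_1+N_r)=P_2N_2N_r$, then
$$C_s=\frac12\log\frac{(P_1+N_r)(P_2+N_r+N_2)}{N_r(P_1+P_2+N_r+N_2)}.$$

*Proof.* See Appendix E. ∎

The last term of (3.6) is at most $1/2$. It tends to zero when $P_1/P_2$ tends to $0$ or to $\infty$.

### C. Numerical results

The table gives the bounds of Theorem 6 in bits, rounded outward. The first two rows use the parameters plotted in [15]. In the third row the exact value is $g(2.6)$. The last column is an upper limit on the DF and NF rates, derived in the next subsection.

| $(P_1,P_2,N_r,N_1,N_2)$ | Lower bound | Upper bound | $g(\sigma_Z/\sigma_Y)$ |
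|---|---|---|---|
| $(5,20,2,2,8)$ | 0.732 | 0.743 | 0.661 |
| $(10,20,2,2,8)$ | 0.751 | 0.793 | 0.661 |
| $(2,8,1,1,4)$ | 0.689 | 0.690 | 0.661 |
| $(10^4,10^4,100,1,100)$ | 2.829 | 2.830 | 0.493 |

### D. Comparison with previously known rates

Under (3.1), a difference $I(D;Y|D')-I(D;Z|D')$ equals $I(D;Y|Z,D')$. This is at most $I(X,X_1;Y|Z)$ whenever $(D,D')\to(X,X_1)\to(Y,Z)$. It follows that the DF and NF secrecy rates of [5], [7], [15] are at most $\sup I(X,X_1;Y|Z)$.

For (3.3) and any inputs,
$$I(X,X_1;Y|Z)=h(Y)-h(Z)+g(\sigma_Z/\sigma_Y)\le g(\sigma_Z/\sigma_Y).$$
We use the information expressions of [15] here, because the Gaussian NF formula in its comparison subsection omits $N_r$.

By contrast, Theorem 6 gives $C_s\to g(N_2/N_1)$ as $P_1=P_2\to\infty$. When $N_r=N_2$, the DF and NF rates stay below half a bit, while this limit grows without bound as $N_1\to0$. Those schemes are therefore not within any constant of capacity.

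Theorem 2 also improves strictly on [8]. In class (a), let $X_1$ be a bit and $S$ a uniform noise bit, with $Y=(X_1,S)$ and $Z=X_1$. Let $p(y'|x)$ be strictly positive with $C'\ge1$. Taking $V=S$ gives $C_s=1$, while the DF and NF rates are zero. The rate of [8] is at most the compress-and-forward rate
$$\max\min\{I(X;\hat Y,Y|X_1),\ I(X,X_1;Y)-I(\hat Y;Y_1|X,X_1,Y)\},$$
and this maximum is attained. A value of $1$ would require $I(\hat Y;Y'|X,X_1,S)=0$. By positivity, the kernel $p(\hat y|y',x_1,s)$ would then not depend on $y'$, and the first term would vanish. So the rate of [8] is strictly below $1$.

## IV. Conclusion

Noise seen by both the relay and a receiver can be used as a key. Accounting for it gives a valid outer bound and a larger inner bound for the discrete RBC-CM. It also gives exact regions for the three degraded classes of Theorem 4 and a half-bit approximation for the degraded Gaussian channel.

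Three problems remain open: the general degraded channel, classes (b) and (c) with a common message, and the exact Gaussian region.

## Appendix A: Proof of Theorem 1

Let $W=(W_0,W_2)$, $M=(W_0,W_1,W_2,X^n)$ and $\bar Y=(Y,Z)$. Define
$$T_i=(W,Z^{i-1}),\qquad G_i=(M,K,Y_1^{i-1},Z^{i-1},\bar Y_{i+1}^n),\qquad nR_s=I(M;\bar Y^n|W).$$
The outputs $\bar Y_i$ are not fed back, so we have:

- $G_i\to(X_i,X_{1,i},Y_{1,i})\to\bar Y_i$ is a Markov chain.
- Given $(M,K,Y_1^{i-1})$, the sequence $Z^{i-1}$ is independent of all symbols from time $i$ onward.

Note also that $G_i$ determines $(T_i,X_i,X_{1,i})$.

**Rate bounds.** Fano's inequality gives $nR_1\le nR_s+o(n)$ and
$$n(R_0+R_2)-o(n)\le I(W;Z^n)\le\sum_iI(T_i;Z_i).$$
Since $K$ is independent of $M$,
$$I(W;Z^n)+nR_s\le I(M;\bar Y^n)\le I(M;\bar Y^n,Y_1^n|K)\le\sum_iI(X_i;\bar Y_i,Y_{1,i}|X_{1,i}).\tag{A1}$$
The same expansion conditioned on $W$ gives $nR_s\le\sum_iI(X_i;\bar Y_i,Y_{1,i}|T_i,X_{1,i})$.

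Next we use the Csiszár sum identity, as in the Gel'fand–Pinsker converse [17]:
$$
\begin{aligned}
H(\bar Y^n|M,K)&=\sum_i\big[H(\bar Y_i|M,K,Y_1^{i-1},\bar Y_{i+1}^n)+I(Y_1^{i-1};\bar Y_i|M,K,\bar Y_{i+1}^n)\big]\\
&=\sum_i\big[H(\bar Y_i|G_i)+I(\bar Y_{i+1}^n;Y_{1,i}|M,K,Y_1^{i-1})\big]\\
&=\sum_i\big[H(\bar Y_i|G_i)+I(G_i;Y_{1,i}|T_i,X_i,X_{1,i})\big].
\end{aligned}
$$
The last step uses $H(Y_{1,i}|M,K,Y_1^{i-1})=H(Y_{1,i}|T_i,X_i,X_{1,i})$. Now $nR_s\le H(\bar Y^n|W)-H(\bar Y^n|M,K)$ and $H(\bar Y^n|W)\le\sum_iH(\bar Y_i|T_i)$. Hence
$$nR_s\le\sum_i\big[I(G_i;\bar Y_i|T_i)-I(G_i;Y_{1,i}|T_i,X_i,X_{1,i})\big].\tag{A2}$$

**Equivocation bounds.** By Fano's inequality at both receivers,
$$nR_{e1}-o(n)\le I(M;\bar Y^n|Z^n,W)=nR_s-I(M;Z^n|W).\tag{A3}$$
The subtracted term satisfies
$$I(M;Z^n|W)=\sum_iI(M;Z_i|T_i)\ge\sum_iI(X_i;Z_i|T_i).\tag{A4}$$
A second use of the sum identity gives
$$
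\begin{aligned}
nR_s-I(M;Z^n|W)&=\sum_i\big[I(M;\bar Y_i|T_i,\bar Y_{i+1}^n)-I(M;Z_i|T_i,\bar Y_{i+1}^n)\big]\\
&=\sum_iI(M;Y_i|T_i,\bar Y_{i+1}^n,Z_i)\le\sum_iI(G_i;Y_i|T_i,Z_i).
\end{aligned}\tag{A5}
$$
The bound $R_{e1}\le R_1$ is immediate.

**Single-letter form.** Let $\tau$ be an independent uniform time index, and set $T=(\tau,T_\tau)$ and $V=G_\tau$. This gives (2.1) up to $o(1)$, with the required factorization.

We apply Carathéodory's theorem twice. For each $(t,x,x_1)$, reduce $V$ while preserving the law of $Y_1$ and the two numbers $H(\bar Y|V)-H(Y_1|V)$ and $H(Y|Z,V)$. Then reduce $T$ while preserving $p(x,x_1)$, $H(Z|T)$ and the four expressions conditioned on $T$ in (2.1). This yields the stated cardinalities, and compactness removes the $o(1)$ terms. ∎

## Appendix B: Proof of Theorem 2

We use two published results.

*Broadcast coding* [4, Theorem 1]. Consider a discrete memoryless broadcast channel and random variables $\mathbf U\to(\mathbf V_1,\mathbf V_2)\to X\to(Y,Z)$. Every nonnegative quintuple satisfying $R_{ej}\le R_j$ and (2.5), with $I$ in place of $\hat I$, is achievable.

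*Soft covering* [18, Section VII]. Let $\Lambda^n$ be i.i.d. Draw $\lceil2^{nr}\rceil$ sequences $\hat Y^n(m)$ conditionally independently from $\prod_ip(\hat y_i|\lambda_i)$. If $r>I(\hat Y;Y_1|\Lambda)$, then the average over $m$ of $\prod_ip(y_{1,i}|\lambda_i,\hat y_i(m))$ approaches $\prod_ip(y_{1,i}|\lambda_i)$ in expected total variation.

**Lemma 1.** Assume (2.2) and (2.3), and let $\epsilon>0$. There are a length $N$, a relay code of that length, and finite-valued variables $(M_0,M_1,M_2,U^N,V_1^N,V_2^N,X^N)$ generated at the transmitter, such that
$$\Big|\tfrac1NH(M_J,O^N)-\hat H(M_J,O)\Big|\le\epsilon$$
for every $J$ and $O$ in (2.4). If $r_j=0$, then $M_j$ is constant.

*Proof.* The function $\hat H$ is continuous in the rates. By scaling down $r_0,r_1,r_2$ and increasing $r_3$, we may assume that every inequality in (2.3) with nonzero left side is strict, and that $r_3>0$.

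**Code construction.** Use $\nu$ blocks of length $n$, so that $N=n\nu$. Block $b$ has indices $m_{j,b}\in\{1,\dots,\lceil2^{nr_j}\rceil\}$ for $0\le j\le3$, and we set $m_{j,0}=1$. Generate an independent codebook for each block, symbol by symbol, as in the table. Here $j\in\{1,2\}$.

| Codeword | Layers of its indices from block $b-1$ | Layers of its indices from block $b$ | Drawn given |
|---|---|---|---|
| $B_0$ | $0$ | none | nothing |
| $B_j$ | $0,j$ | none | $B_0$ |
| $X_1$ | $0,1,2,3$ | none | $B_0,B_1,B_2$ |
| $A_0$ | $0$ | $0$ | $B_0$ |
| $A_j$ | $0,j$ | $0,j$ | $A_0,B_0,B_j$ |
| $\hat Y$ | $0,1,2,3$ | $0,1,2,3$ | $\Lambda$ |

**Encoding.** The transmitter chooses $M_j=(m_{j,1},\dots,m_{j,\nu})$, for $j=0,1,2$, independently and uniformly. It draws $(U,V_1,V_2,X)$ memorylessly given its codewords.

After block $b$, the relay decodes $m_{0,b},m_{1,b},m_{2,b}$ by joint typicality. The first four conditions of (2.3) and the packing lemma make the error probability vanish as $n\to\infty$.

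The relay then chooses $m_{3,b}$ with probability proportional to $\prod_ip(y_{1,i}|\lambda_i,\hat y_i(m_{3,b}))$, or arbitrarily if all these products vanish. This is the likelihood encoder of [19].

**An ideal distribution.** Given the codebook $\mathcal C$, let all indices, including the $m_{3,b}$, be independent and uniform. Draw $(U,V_1,V_2,X,Y_1,Y,Z)$ memorylessly from their conditional law given $(\Lambda,\hat Y)$.

Compare this with a system whose relay is told the correct transmitter indices after each block. Given the earlier indices and the current transmitter indices, the two laws of a block differ only in the marginal of $Y_1^n$. Indeed, the likelihood encoder is the ideal posterior of $m_{3,b}$, and $\hat Y\to(\Lambda,Y_1)\to(U,V_1,V_2,X,Y,Z)$ is a Markov chain.

Earlier indices are independent of the current codebook, so soft covering applies in each block. Sum over the blocks and add the relay's error probability. For fixed $\nu$, the expected total variation between the actual and ideal laws then tends to zero.

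**Entropy analysis.** We work under the ideal law. Fix $J$ and $O$, and let $H_{\mathcal C}$ be the entropy of $(M_J,O^N)$ for a given codebook.

A *pattern* is a sequence $E=(E_1,\dots,E_\nu)$ with $J\subseteq E_b\subseteq\{0,1,2,3\}$. Put $E_0=\{0,1,2,3\}$. Let $D_b$ be the set of variables in the table whose old indices all lie in $E_{b-1}$ and whose new indices all lie in $E_b$. If a variable lies in $D_b$, so do the variables given which it is drawn. Define
$$\Gamma(E)=\sum_b\Big[r(E_b)-\frac1n\sum_{i=1}^n\log p(O_{b,i}|D_{b,i})\Big],\qquad f(E)=\sum_b\big[r(E_b)+H(O|D_b)\big].$$
Averaged over the codebook, the symbols are i.i.d. with law (2.2). Hence $\Gamma(E)\to f(E)$ in $L^1$.

For a lower bound, write $\Pr(M_J,O^N|\mathcal C)$ as a sum over the full index tuples $m'$ that agree with $M_J$. Group these tuples by the pattern $E$ of coordinates in which they agree with the true tuple. Each group has total prior probability at most $2^{-n\sum_br(E_b)}$.

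Condition on the true indices, the true codewords and $O^N$. In block $b$, the codewords of $m'$ in $D_b$ are the true ones. The others are fresh draws from their conditional law given $D_b$. The conditional expectation of the likelihood of $m'$ is therefore $\prod_{b,i}p(O_{b,i}|D_{b,i})$.

So the conditional expectation of $\Pr(M_J,O^N|\mathcal C)$ is at most $\sum_E2^{-n\Gamma(E)}$. There are at most $2^{4\nu}$ patterns, and Jensen's inequality gives
$$\tfrac1n\mathbb E H_{\mathcal C}\ge\mathbb E\min_E\Gamma(E)-\frac{4\nu}n=\min_Ef(E)-o(1).\tag{B1}$$

The family $\mathcal F$ is closed under unions. Let $F_b$ be its largest member contained in $E_{b-1}$. Then $F_b\supseteq J$ and $D_b\subseteq L_{F_b}$, so for $b\ge2$,
$$r(E_{b-1})+H(O|D_b)\ge r(F_b)+H(O|L_{F_b})\ge\hat H(M_J,O).$$
Thus $\min_Ef(E)\ge\nu\hat H(M_J,O)-c$, with $c$ independent of $\nu$.

For an upper bound, let $F$ attain (2.4) and put $E^*=(F,\dots,F)$. Adjoin all indices of the layers in $F$, and bound the conditional entropy of $O^N$ by a cross entropy. For every codebook, this gives
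$$\tfrac1nH_{\mathcal C}\le\mathbb E[\Gamma(E^*)|\mathcal C]+o(1).\tag{B2}$$
The right side tends in $L^1$ to $f(E^*)$, which is at most $\nu\hat H(M_J,O)+c$ after enlarging $c$. Together, (B1) and (B2) imply
$$\limsup_{n\to\infty}\ \mathbb E\big|H_{\mathcal C}/N-\hat H(M_J,O)\big|\le 3c/\nu.$$

Take $\nu$ large and then $n$ large. By Markov's inequality, one codebook makes these finitely many deviations and the total variation all small. Total variation $\delta$ changes each entropy by at most a constant times $\delta N+1$. This proves the lemma. ∎

**The outer code.** Repeat the relay code of Lemma 1 with fresh randomness. The result is a memoryless broadcast channel from $X^N$ to $(Y^N,Z^N)$. Apply [4, Theorem 1] to it with
$$\mathbf U=(M_0,U^N),\qquad \mathbf V_j=(M_0,M_j,U^N,V_j^N).$$
After division by $N$, the right sides approach those of (2.5).

For small $\epsilon$, the hypothesis of Theorem 2 makes each equivocation right side either positive or identically zero. All other right sides are then nonnegative. Hence $(1-\eta)$ times the given quintuple is achievable for every $\eta\in(0,1)$, and $\mathcal R$ is closed. ∎

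## Appendix C: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** In Lemma 1 take $B_0=Q$, $A_0=T$, $B_1=B$, $A_1=X$ and $\hat Y=V$. Let $L_2,U,V_1,V_2$ be constant. Put
$$r_0=R_0,\qquad r_1=R_s,\qquad r_2=0,\qquad r_3=I(\Lambda,V;Y|T)-R_s.$$
Then (3.2) implies (2.3).

Let $O\in\{Y,Z\}$. Since $r_0\le I(T;Z)\le I(T;Y)$, we have $\hat H(O)=\hat H(M_0,O)$, and so $\hat I(M_0;O)=R_0$. With $\zeta=\min\{H(O|T,B,X),\ r_3+H(O|\Lambda,V)\}$, formula (2.4) gives
$$\hat H(M_0,O)=r_0+\min\{H(O|T),\ r_1+\zeta\},\qquad \hat H(M_0,M_1,O)=r_0+r_1+\zeta.$$
Therefore
$$\hat I(M_1;O|M_0)=\min\big\{R_s,\ \max\{I(B,X;O|T),\ I(\Lambda,V;O|T)-r_3\}\big\}.$$
For $O=Y$ this equals $R_s$. The difference between its values at $Y$ and at $Z$ is
$$\min\{[R_s-I(B,X;Z|T)]^+,\ I(\Lambda,V;Y|T,Z)\}.$$
Now apply the outer code of Appendix B. The case $R_e=0$ is included, since degradedness makes $I(M_1;Y^N|M_0)-I(M_1;Z^N|M_0)$ nonnegative for every $N$. ∎

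**Proof of Theorem 4(a).** For achievability, take $Q=T$, $B$ constant and $R_s=R_1$. Let $X$ achieve $C'$ and be independent of $(T,X_1)$. Then $I(X;Z|T)=0$, and (3.2) gives the stated region.

For the converse, apply Theorem 1 and put $V'=(V,X)$. Then $V'\to(T,X_1,S)\to(Y,Z)$ is a Markov chain, $I(X;Y_1|X_1)\le C'$, and
$$I(V;Y_1|T,X,X_1)\ge I(V;S|T,X,X_1)=I(V';S|T,X_1).$$
So (2.1) implies the stated inequalities with $V'$ in place of $V$. ∎

**Proof of Theorem 4(b).** Achievability is Theorem 3 with $Q=T$ and $R_0=0$.

For the converse, follow Appendix A with $W$ constant, and put $B_i=X^{i-1}$. Given $X^{i-1}$, the triple $(K,Y_1^{i-1},Z^{i-1})$ is independent of $M$. Hence $X_i$ and $X_{1,i}$ are conditionally independent given $(T_i,B_i)$, and
$$nR_s\le H(X^n)=\sum_iH(X_i|T_i,B_i).$$
Since $M$ contains $X^i$, inequality (A4) strengthens to
$$I(M;Z^n)\ge\sum_iI(B_i,X_i;Z_i|T_i).$$
Moreover, $G_i$ determines $B_i$, and $Y_{1,i}$ is independent of $B_i$ given $(T_i,X_i,X_{1,i})$. Thus (A2), (A3) and (A5) give the remaining inequalities with $B=B_\tau$.

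Reduce the alphabets of $V$, $B$ and $T$ in that order, as in Appendix A. For $B$, preserve $p(x,x_1|t)$ and the four information expressions of part (b). Each reduction only reweights existing values, so it keeps the conditional independence. Compactness completes the proof. ∎

**Proof of Theorem 4(c).** For the converse, apply Theorem 1 and put $V'=(V,T,X,X_1)$. The noises $(Z_1,Z')$ are independent of $(V',Z_r)$, and $I(V;Y_1|T,X,X_1)=I(V';Z_r)$. Also
$$H(Y|V')=H(Z_r+Z_1|V'),\qquad H(Z|V')=H(Z_r+Z_1+Z'|V').$$
The bound on $R_1$ follows from the fourth line of (2.1), since $H(Y|T)\le\log|\mathbb G|$. The bound on $R_e$ follows from
$$I(V';Y|T,Z)=H(Y|T)-H(Z|T)+H(Z|V')-H(Y|V'),$$
because adding independent noise gives $H(Z|T)\ge H(Y|T)$.

For achievability, let $T,B$ be constant and $X,X_1$ be independent and uniform. Draw $V$ from $Z_r=Y_1-X$. Then $Y$ and $Z$ are uniform and $I(X;Z)=0$. The constraint $R_s\le\log|\mathbb G|-H(Z_r)$ is redundant, since $H(Z_r+Z_1|V)+I(V;Z_r)\ge H(Z_r)$. ∎

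## Appendix D: Proof of Theorem 5

**Outer bound.** We use the entropy power inequality (EPI) and Costa's refinement [20]. The latter states that, if $\Xi$ is an $n$-vector with a density and finite second moment and $\mathsf N$ is an independent standard Gaussian vector, then $2^{2h(\Xi+\sqrt t\,\mathsf N)/n}$ is concave in $t\ge0$.

Keep the notation of Appendix A, with $W=W_0$. By degradedness, $nR_s=I(M;Y^n|W_0)$. Inequality (A1) gives $R_0+R_s\le g(1+P_1/N_r)+o(1)$.

The sum $X+X_1$ has average power at most $P$. So there is $\theta\in[0,P]$ with
$$h(Z^n|W_0)=n\,g\big(2\pi e(\theta+\sigma_Z)\big).$$
Together with $h(Z^n)\le n\,g(2\pi e(P+\sigma_Z))$, this gives the bound on $R_0$. The conditional EPI gives
$$h(Y^n|W_0)\le n\,g\big(2\pi e(\theta+\sigma_Y)\big).\tag{D1}$$
Also $h(Z^n|M)\le h(Z^n-X^n)\le n\,g(2\pi e(P_2+\sigma_Z))$. Hence $I(M;Z^n|W_0)\ge n\ell(\theta)$, and (A3) gives $R_e\le R_s-\ell(\theta)+o(1)$.

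Now fix a value of $(M,K)$, and put $\Xi_i=X_i+X_{1,i}+Z_{r,i}$. The sequences $\Xi^{i-1}$ and $Z_r^{i-1}$ determine each other recursively, and they determine $X_{1,i}$. Given $\Xi^{i-1}$, the symbol $\Xi_i$ is therefore Gaussian with variance $N_r$. Whatever the relay does, it follows that
$$h(\Xi^n)=n\,g(2\pi eN_r).$$
Let $\psi(t)=2^{2h(\Xi^n+\sqrt t\,\mathsf N)/n}/(2\pi e)$, so that $\psi(0)=N_r$. The EPI and Costa's inequality give
$$\psi(N_1)\ge N_r+N_1,\qquad \psi(N_1)\ge\frac{N_1}{N_2}\psi(N_2)+\Big(1-\frac{N_1}{N_2}\Big)N_r.$$
Take logarithms and average over $(M,K)$. The map $u\mapsto\log(c_12^u+c_2)$ is convex for $c_1,c_2>0$. By Jensen's inequality, the same two bounds hold with $\psi(N_1)$ and $\psi(N_2)$ replaced by
$$\psi_Y=\frac{2^{2h(Y^n|M,K)/n}}{2\pi e},\qquad \psi_Z=\frac{2^{2h(Z^n|M,K)/n}}{2\pi e}.$$
Thus, for some $s\ge1$,
$$\psi_Y=N_r+sN_1,\qquad \psi_Z\le N_r+sN_2.\tag{D2}$$
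Combining (D1) and (D2), we obtain
$$nR_s\le h(Y^n|W_0)-h(Y^n|M,K)\le n\,a(\theta,s).$$
By (A3), we also obtain
$$nR_e-o(n)\le I(M,K;Y^n|Z^n,W_0)=I(M,K;Y^n|W_0)-I(M,K;Z^n|W_0)\le n\,k(\theta,s).$$
Since $a(\theta,s)\ge0$, the parameter $s$ is bounded. A convergent subsequence of $(\theta,s,R_s)$ gives (3.4).

**Inner bound.** Let $A,X',Q,X_1'$ be independent centered Gaussians with variances $P_1-\alpha$, $\alpha$, $P_2-\beta$ and $\beta$. Put
$$X=A+X',\qquad X_1=Q+X_1',\qquad T=(A,Q),$$
and let $B$ be constant. Let $V$ be $Y_1-X$ plus independent Gaussian noise of variance $N_r/(s-1)$, or a constant if $s=1$. Then $\operatorname{Var}(Z_r|V)=N_r/s$ and $I(V;Y_1|\Lambda)=g(s)$. Substitution in (3.2) gives (3.5).

The proof of Theorem 3 applies to these variables with four changes.

1. The relay decodes by thresholding information densities. Soft covering holds for general alphabets [18].
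2. The input variances are reduced slightly, and a node sends zeros in any block in which its codeword exceeds the power limit. This event has vanishing probability and only adds to the total variation.
3. Inequalities (B1) and (B2) are used with densities and differential entropies, for $O=Y$ and $O=Z$. Every $p(o|d_b)$ is a nondegenerate Gaussian density, so the $L^1$ convergence still holds.
4. Only $I(M_0;O^N)$ and $I(M_1;O^N|M_0)$ must be transferred to the actual law. These are differences of conditional entropies of the indices. Total variation $\delta$ changes them by at most a constant times $\delta N+1$, whatever the output alphabet.

The outer code is now a Csiszár–Körner code with finite input $(M_0,M_1)$. Its achievability holds for continuous outputs as well [21].

**The gap.** Fix a point of $\mathcal G_o$ with parameters $(\theta,s,R_s)$. We keep the same $s$. Put $\alpha_0=N_r(2^{2R_s}-1)$. By (3.4) and $a(\theta,s)\le g(1+\theta/N_r)$,
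$$\alpha_0\le\min\{P_1,\theta\},\qquad R_0\le g\Big(\frac{P_1+N_r}{\alpha_0+N_r}\Big).\tag{D3}$$
We use three elementary facts:

- $P\le2(P_1+P_2)$.
- $k\ge0$.
- Both $a$ and $k$ increase with $\theta$, and each falls by at most $1/2$ when $\theta$ is halved.

*Case 1: $\theta\le\alpha_0+P_2$.* Keep $R_s$, and choose
$$\alpha=\alpha_0,\qquad \beta=\max\{\theta-\alpha_0,\ \min\{P_2,\alpha_0-\sigma_Z\}\}\in[0,P_2].$$
Since $\alpha+\beta\ge\theta$, the constraints involving $a$ and $k$ hold without loss.

Consider the leakage term $g(1+\alpha/(\beta+\sigma_Z))$. If $\beta\ge\alpha_0-\sigma_Z$, it is at most $1/2$. Otherwise $\beta=P_2<\alpha_0-\sigma_Z$, and it is at most
$$g\Big(\frac{2\alpha_0}{P_2+\sigma_Z}\Big)\le\ell(\theta)+\tfrac12.$$
In both cases $R_e$ loses at most $1/2$.

Now consider $R_0$. If $\alpha+\beta=\theta$, it loses at most $1/2$ because $P\le2(P_1+P_2)$. Otherwise $\beta\le\alpha_0-\sigma_Z$, so $\alpha+\beta+\sigma_Z\le2\alpha_0$. By (D3),
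$$g\Big(\frac{P_1+P_2+\sigma_Z}{\alpha+\beta+\sigma_Z}\Big)\ge g\Big(\frac{P_1+N_r}{\alpha_0+N_r}\Big)-\tfrac12\ge R_0-\tfrac12.$$

*Case 2: $\theta>\alpha_0+P_2$.* Put $\theta'=\min\{\theta,P_1+P_2\}\in[\theta/2,\theta]$. Choose $\beta=P_2$ and $\alpha=\theta'-P_2\ge\alpha_0$. Replace $R_s$ by
$$R_s'=\min\{R_s,a(\theta',s)\}\ge R_s-\tfrac12.$$
The leakage term is $\ell(\theta')\le\ell(\theta)$. The term $k$ and the bound on $R_0$ each lose at most $1/2$. So (3.5) holds for the reduced triple if $R_s'\ge0$.

If $R_s'<0$, then $\theta>P_1+P_2$ and all three rates are at most $1/2$. The reduced triple is then zero, which lies in $\mathcal G_i$. ∎

## Appendix E: Proof of Theorem 6

Let $s^*=1+P_2/N_2$. Then $N_r+s^*N_1=\kappa$ and $N_r+s^*N_2=P_2+\sigma_Z$.

**Lower bound.** In (3.5), take $\alpha=P_1$, $\beta=P_2$, $s=s^*$, $R_0=0$ and the largest admissible $R_s$. This gives the secrecy rate $\Phi(P_1+P_2)$.

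**Upper bound.** Set $R_0=0$ in (3.4). If $\theta<P_2$, raising $\theta$ to $P_2$ preserves every constraint, so we may assume $\theta\ge P_2$. Then
$$R_e\le g(1+P_1/N_r)-\ell(\theta),$$
and
$$R_e\le\min\{a(\theta,s)-\ell(\theta),\ k(\theta,s)\}=g\Big(\frac{\theta+\sigma_Y}{\theta+\sigma_Z}\Big)+g\Big(\frac{\min\{P_2+\sigma_Z,\ N_r+sN_2\}}{N_r+sN_1}\Big).$$
The last ratio increases for $s\le s^*$ and decreases afterward. Hence $R_e\le\Phi(\theta)$. The function $\Phi$ increases up to $\theta_0$ and decreases afterward, so $C_s\le\Phi(\theta^*)$.

**The gap.** If $\theta_0\ge P_1+P_2$, then $P_1+P_2\le\theta^*\le\min\{\theta_0,P\}$, and
$$\Phi(\theta^*)-\Phi(P_1+P_2)\le g\Big(\frac{P+\sigma_Y}{P_1+P_2+\sigma_Y}\Big).$$
This is the last term of (3.6).

If $\theta_0<P_1+P_2$, then $\theta^*=\max\{\theta_0,P_2\}\ge\max\{P_1,P_2\}$, because $\theta_0\ge P_1$. Hence
$$\Phi(\theta^*)-\Phi(P_1+P_2)=g\Big(\frac{P_1+P_2+\sigma_Z}{\theta^*+\sigma_Z}\Big)\le g\Big(1+\frac{\min\{P_1,P_2\}}{\max\{P_1,P_2\}+\sigma_Z}\Big).$$
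This is at most the last term of (3.6), since $\min\{P_1,P_2\}\le\sqrt{P_1P_2}$ and $2(\max\{P_1,P_2\}+\sigma_Z)\ge P_1+P_2+\sigma_Y$.

Finally, the parameter relation in the theorem is equivalent to $\theta_0=P_1+P_2$. The two bounds then coincide at the stated value. ∎
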